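\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\T}{\mathtt T}

\title{A short proof of the equivalence between energy decay and weak observability for some evolution systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a second order evolution equation governed by a positive self-adjoint operator with compact resolvent and damped by a bounded operator. A recent theorem of Ammari and Triki relates its energy decay, in both directions, to an observability inequality whose constant and time depend on the frequency of the data. We give a simpler proof. It rests on one alternative: either the solution is already small, or its frequency has stayed below a fixed level and its energy has decayed geometrically. No nonlinear difference inequality, resolvent estimate or Tauberian theorem is used. The alternative gives their exponential estimate when the observability constant is taken to be at most one, a normalization that cannot be dropped. It also gives their non-uniform estimate up to a factor that tends to one, and a further elementary lemma removes this factor.
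\end{abstract}

{\sl {\bf Subjclass[2020]:} 35B35, 35B40, 93B07.}

\section{Introduction}

A basic question about a damped vibrating system is how fast it comes to rest. For a bounded damping, the energy decays exponentially if and only if the undamped system is exactly observable \cite{H}. When the damping loses its effect at high frequencies, only regular solutions share a decay rate, and one would like to read this rate from a weaker observability inequality.

\medskip

Two methods are in use. The first bounds the resolvent on the imaginary axis and applies the theorems of \cite{BD,BT}. We refer to \cite{CPSST,LL} for the passage from observability to such bounds, and to \cite{AT1,CT} for spectral characterizations of weak observability. The second method works in the time domain \cite{ATu,P1,P2,ABE,AT}. It turns observability into a nonlinear difference inequality for the energy, which a separate lemma then solves. In this way Phung \cite{P1,P2} treated observation times that grow like a power of the frequency. Ammari, Bchatnia and El Mufti \cite{ABE} allowed more general growth, and Ammari and Triki \cite{AT} obtained the theorem studied here. We keep their setting.

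\medskip

Let $X$ and $Y$ be complex Hilbert spaces and let $C\in\mathcal L(X,Y)$. Let $A$ be a positive self-adjoint operator on $X$ with compact resolvent and lowest eigenvalue $\mu_1^2$, $\mu_1>0$. For $\beta\ge0$, give $X_\beta=D(A^{\beta/2})$ the norm $\|A^{\beta/2}\cdot\|_X$. The damped and undamped equations are
\[
z''+Az+C^*Cz'=0,\qquad x''+Ax=0 .
\]
We write them as first order systems in $X_1\times X$, whose norm and inner product carry no subscript. Set
\[
\cA=\begin{pmatrix}0&I\\-A&0\end{pmatrix},\qquad \cC=(0\ \ C),\qquad \cA_d=\cA-\cC^*\cC,\qquad b=\|\cC\|^2,
\]
with $D(\cA)=D(\cA_d)=X_2\times X_1$. The operator $\cA$ is skew-adjoint and generates the undamped group $e^{t\cA}$. The operator $\cA_d$ generates the damped contraction semigroup $S(t)$, and we put $w(t)=S(t)w_0$. The energy identity reads
\begin{equation}\label{energy}
D_t(v):=\|v\|^2-\|S(t)v\|^2=2\int_0^t\|\cC S(s)v\|_Y^2\,ds .
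\end{equation}
With $|\cA|=(-\cA^2)^{1/2}$, the frequency of $v\in D(\cA)\setminus\{0\}$ is
\begin{equation}\label{freq}
\mu(v)=\frac{\langle|\cA|v,v\rangle}{\|v\|^2},\qquad\text{so that}\qquad \mu_1\le\mu(v)\le\frac{\|\cA v\|}{\|v\|}.
\end{equation}
Let $\Sigma_d$ (resp.\ $\Sigma_i$) denote the positive, continuous, even functions on $\mathbb R$ that are non-increasing (resp.\ non-decreasing) on $\mathbb R_+$.

\begin{definition}
The undamped system is weakly observable if, for some $\psi\in\Sigma_d$ and $\T\in\Sigma_i$,
\begin{equation}\label{wobs}
\psi(\mu(v))\|v\|^2\le\int_0^{\T(\mu(v))}\|\cC e^{s\cA}v\|_Y^2\,ds,\qquad\forall v\in D(\cA)\setminus\{0\}.
\end{equation}
It is exactly observable if $\psi$ and $\T$ can be taken constant.
\end{definition}

Our aim is a simpler proof that \eqref{wobs} is equivalent to decay, with the estimates of \cite[Theorems 2.2 and 2.3]{AT}. These are Theorems \ref{mainstab} and \ref{stabobs} below. The difference inequality of \cite{AT} arises because the observation time is adjusted to the energy at every step. We fix one frequency level and one observation time instead, and only a geometric sequence remains.

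\medskip

Two points about the statement should be made. First, the exponential estimate needs $\psi\le1$, which \cite{AT} uses tacitly; Section \ref{app} has a counterexample otherwise. This is only a normalization, since $\psi$ can be replaced by $\min\{\psi,1\}$ in \eqref{wobs}. Second, the non-uniform estimate is stated in \cite{AT} with $\mu(w_0)\|w_0\|^2$ on the right, while the proof given there ends with the stronger norm $\|w_0\|_{X_2\times X_1}^2=\|\cA w_0\|^2$. For that norm our short argument gives the square of the rate. It also gives the stated estimate up to a factor tending to $1$. Lemma \ref{sharp} serves only to remove this factor.

\medskip

Several ingredients are known. Lemma \ref{compare} is the comparison of damped and undamped solutions that goes back to Haraux \cite{H}. Bounding the frequency of an orbit in terms of its final energy is a device used by Phung \cite[Section 2.2.1]{P2} for a time reversal iteration. The splitting \eqref{split} is standard in interpolation theory, and the converse implication follows the scheme of \cite{P2,ABE,AT}. All of these steps are proved below.

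\section{Main results}

When \eqref{wobs} holds, we attach to a frequency level $\lambda>0$ the two numbers
\[
T=\T(\lambda),\qquad \delta=\frac{2\psi(\lambda)}{(1+bT)^2}.
\]

\begin{theorem}\label{alt}
Assume \eqref{wobs}. Let $\lambda>0$, $t\ge0$ and $\rho=e^{-\delta\lfloor t/T\rfloor/2}$. For every $w_0\in D(\cA)\setminus\{0\}$,
\begin{align}
\|w(t)\|&\le\max\Big\{\rho\|w_0\|,\ \frac{\|\cA w_0\|+2b\|w_0\|}{\lambda}\Big\},\label{alt1}\\
\|w(t)\|&\le\Big(\sqrt{\frac{\mu(w_0)}{\lambda}}+\frac{2b}{\lambda}+\rho\Big)\|w_0\|.\label{alt2}
\end{align}
\end{theorem}

We first compare the two systems. This does not require \eqref{wobs}.

\begin{lemma}\label{compare}
For $v\in D(\cA)$ and $t\ge0$,
\[
D_t(v)\le2\int_0^t\|\cC e^{s\cA}v\|_Y^2\,ds\le(1+bt)^2D_t(v).
\]
\end{lemma}

\begin{proof}
Let $U(s)=e^{s\cA}v$ and $u(s)=S(s)v$, so that $(U-u)'=\cA(U-u)+\cC^*\cC u$. Write $L^2$ for $L^2(0,t;Y)$. Since $\cA$ is skew-adjoint,
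\[
0\le\tfrac12\|U(t)-u(t)\|^2=\Re\langle\cC u,\cC U-\cC u\rangle_{L^2},
\]
and so $\|\cC u\|_{L^2}\le\|\cC U\|_{L^2}$. By Duhamel's formula, $\|\cC U(s)-\cC u(s)\|_Y\le b\sqrt t\,\|\cC u\|_{L^2}$ on $[0,t]$, and so $\|\cC U\|_{L^2}\le(1+bt)\|\cC u\|_{L^2}$. Now use \eqref{energy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{alt}]
By \eqref{wobs}, Lemma \ref{compare} and the monotonicity of $\psi$ and $\T$,
\begin{equation}\label{step}
\mu(v)\le\lambda\quad\Longrightarrow\quad D_T(v)\ge\delta\|v\|^2 .
\end{equation}
Since $S(s)$ is a contraction, we have for all $s\ge0$
\[
\|\cA w(s)\|=\|S(s)\cA_dw_0+\cC^*\cC w(s)\|\le\|\cA w_0\|+2b\|w_0\|=:M .
\]
Suppose that $\|w(t)\|>M/\lambda$. Then $\mu(w(s))\le M/\|w(t)\|<\lambda$ for all $s\le t$. By \eqref{step}, each of the $\lfloor t/T\rfloor$ intervals $[kT,(k+1)T]\subset[0,t]$ multiplies $\|w\|^2$ by at most $1-\delta\le e^{-\delta}$. This proves \eqref{alt1}.

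For \eqref{alt2}, set $L=|\cA|/\lambda$ and split
\begin{equation}\label{split}
w_0=p+q,\qquad p=(I+L)^{-1}w_0,\qquad q=Lp .
\end{equation}
Then $\|p\|\le\|w_0\|$ and $\|\cA p\|=\lambda\|q\|$. Since $\langle Lp,q\rangle=\|q\|^2$, we also have
\begin{equation}\label{polar}
\frac{\mu(w_0)}{\lambda}\|w_0\|^2=\langle L(p+q),p+q\rangle=4\|q\|^2+\|L^{1/2}(p-q)\|^2 .
\end{equation}
Applying \eqref{alt1} to $p$ gives $\|w(t)\|\le\|S(t)p\|+\|q\|\le2\|q\|+(2b/\lambda+\rho)\|w_0\|$, and \eqref{alt2} follows from \eqref{polar}.
\end{proof}

The rates of \cite{AT} are expressed through
\[
\cG(r)=\frac{\sqrt{\psi(1/r)}}{\T(1/r)},\qquad \cF(r)=r\,\cG^3(r),\qquad r>0 .
\]
The function $\cG$ is positive, continuous and non-decreasing, so $\cF$ is an increasing bijection of $(0,\infty)$. The definition of $\delta$ gives
\begin{equation}\label{kappa}
\frac T\delta\le\frac{\kappa_0}{\cG^3(1/\lambda)},\qquad\text{where }\ \kappa_0=\frac12\Big(b+\frac1{\T(0)}\Big)^2\sqrt{\psi(0)} .
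\end{equation}
In particular,
\begin{equation}\label{time}
\frac1\lambda=\cF^{-1}\Big(\frac{2\kappa}t\Big)\quad\Longrightarrow\quad t=\frac{2\kappa\lambda}{\cG^3(1/\lambda)}\ge\frac{2\kappa}{\kappa_0}\,\frac{\lambda T}{\delta}.
\end{equation}
Note also that $\delta\le1$ when $\lambda\ge\mu_1$, by \eqref{step} applied to a vector of frequency $\mu_1$.

\begin{corollary}\label{cor}
Assume \eqref{wobs}. Let $\kappa\ge\kappa_0$, $t>0$ and $r=\cF^{-1}(2\kappa/t)$. For every $w_0\in D(\cA)\setminus\{0\}$,
\begin{align}
\|w(t)\|^2&\le\Big(1+\frac{2b+1}{\mu_1}\Big)^2r^2\,\|\cA w_0\|^2,\label{cor1}\\
\|w(t)\|^2&\le\Big(1+(2b+1)\sqrt{\frac r{\mu_1}}\Big)^2r\,\mu(w_0)\|w_0\|^2.\label{cor2}
\end{align}
\end{corollary}

\begin{proof}
Take $\lambda=1/r$. If $\lambda\le\mu_1$, both bounds follow from \eqref{freq} and $\|w(t)\|\le\|w_0\|$. Otherwise \eqref{time} gives $\rho\le e^{1/2-\lambda}\le r$, and Theorem \ref{alt} applies.
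\end{proof}

The proof in \cite{AT} arrives at the bound $r\|\cA w_0\|^2$, which \eqref{cor1} improves for large $t$. The first factor in \eqref{cor2} tends to $1$ as $t\to\infty$. The following lemma, proved in the Appendix, replaces it by $1$.

\begin{lemma}\label{sharp}
Assume \eqref{wobs}. There is $\lambda_0\ge\mu_1$, depending only on $b$, $\mu_1$ and $\T(0)$, such that
\[
\|w(t)\|^2\le\frac{\mu(w_0)}\lambda\|w_0\|^2
\]
for all $\lambda\ge\lambda_0$, $t\ge33\lambda T/(\mu_1\delta)$ and $w_0\in D(\cA)\setminus\{0\}$.
\end{lemma}

\begin{theorem}\label{mainstab}
Assume \eqref{wobs}. For every sufficiently large constant $\kappa$, the following hold for all $t>0$ and $w_0\in D(\cA)\setminus\{0\}$.
\begin{itemize}
\item[(i)] If $\psi\le1$ and $\cG\ge\cG_0>0$ on $(0,1)$, then
\[
\|w(t)\|^2\le e^{\kappa^{-1}\cG_0^2}\,e^{-\kappa^{-1}\cG_0^3t}\,\|w_0\|^2 .
\]
\item[(ii)] With no further assumption, and in particular if $\cG(r)\to0$ as $r\to0^+$,
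\[
\|w(t)\|^2\le\cF^{-1}\Big(\frac{2\kappa}t\Big)\,\mu(w_0)\|w_0\|^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) We may assume $t\ge1/\cG_0$, since otherwise the right side exceeds $\|w_0\|^2$. Let $\kappa\ge\kappa_0$ and $\lambda>1$. Then $T\le\sqrt{\psi(\lambda)}/\cG_0\le1/\cG_0$, and \eqref{kappa} gives
\[
\delta\lfloor t/T\rfloor\ge\frac\delta T\,(t-T)\ge\frac{\cG_0^3}\kappa\Big(t-\frac1{\cG_0}\Big).
\]
Let $\lambda\to\infty$ in \eqref{alt1}.

(ii) Put $1/\lambda=\cF^{-1}(2\kappa/t)$. If $\lambda\le\mu_1$, the bound is trivial. If $\lambda\ge\lambda_0$, it follows from \eqref{time} and Lemma \ref{sharp} once $\kappa\ge17\kappa_0/\mu_1$. If $\mu_1<\lambda<\lambda_0$, then $t\ge2\kappa/\cF(1/\mu_1)$. For large $\kappa$, Lemma \ref{sharp} then applies at the level $\lambda_0$ and gives a better bound.
\end{proof}

\begin{remark}
For $\lambda\ge1$ we have $\rho\le1/\lambda$ as soon as $t\ge T+2(T/\delta)\log\lambda$. So the bounds of Corollary \ref{cor} with $r=1/\lambda$ hold, for large $\lambda$, after a time of order $\T^3(\lambda)\psi^{-1}(\lambda)\log\lambda$. The time in \eqref{time} is of order $\lambda\T^3(\lambda)\psi^{-3/2}(\lambda)$. We do not claim that either is optimal.
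\end{remark}

We turn to the converse. Let $\cK:(0,\infty)\to(0,\infty)$ be continuous and decreasing, with limit $0$ at infinity, and set $\cK^{-1}(r)=\inf\{s>0:\cK(s)\le r\}$. (The inequality in this definition is misprinted in \cite{AT}.) Suppose that
\begin{equation}\label{stab}
\|w(t)\|^2\le\cK(t)\,g(\mu(w_0))\,\|w_0\|^2,\qquad\forall t>0,\ \forall w_0\in D(\cA)\setminus\{0\},
\end{equation}
where either $g(\mu)=1$ (uniform stability) or $g(\mu)=\mu$ (non-uniform stability).

\begin{theorem}\label{stabobs}
If \eqref{stab} holds, then every $w_0\in D(\cA)\setminus\{0\}$ satisfies
\[
\|w_0\|^2\le4\int_0^t\|\cC e^{s\cA}w_0\|_Y^2\,ds,\qquad\forall t\ge\cK^{-1}\Big(\frac1{2g(\mu(w_0))}\Big).
\]
The undamped system is therefore exactly observable in the first case and weakly observable in the second.
\end{theorem}

\begin{proof}
For such $t$, \eqref{stab} gives $\|w_0\|^2\le2D_t(w_0)$, and we apply the first inequality of Lemma \ref{compare}. The threshold time is a non-decreasing function of $\mu(w_0)\ge\mu_1$, continuous if $\cK$ is strictly decreasing and constant if $g=1$. So \eqref{wobs} holds with $\psi=1/4$ and any $\T\in\Sigma_i$ that lies above it.
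\end{proof}

Together, Theorems \ref{mainstab} and \ref{stabobs} show that weak observability is equivalent to \eqref{stab} with $g(\mu)=\mu$, and exact observability to \eqref{stab} with $g=1$.

\section{Application to the wave equation}\label{app}

Consider $u_{tt}-\Delta u+a\,u_t=0$ in a domain $\Omega$ with Dirichlet conditions. Here $X=Y=L^2(\Omega)$, $A=-\Delta$, and $C$ is multiplication by $\sqrt a$.

\medskip

First let $\Omega=(0,1)^2$, and let $a$ be a positive constant on a strip $(0,\ell)\times(0,1)$, $0<\ell<1$, and zero elsewhere. Stahn \cite{S} proved that $\|w(t)\|\le c\,t^{-2/3}\|\cA w_0\|$ for some $c>0$, all $t>0$ and all $w_0\in D(\cA)$. Use \eqref{split} with $\lambda=t^{2/3}/c$. Then $\|S(t)p\|\le\|q\|$, and \eqref{polar} gives
\[
\|w(t)\|^2\le4\|q\|^2\le c\,t^{-2/3}\mu(w_0)\|w_0\|^2 .
\]
By Theorem \ref{stabobs}, \eqref{wobs} holds with $\psi=1/4$ and $\T(\mu)=(2c\mu)^{3/2}$ for $\mu\ge\mu_1$. The exponent $3/4$ in \cite[Section 3]{AT} is the one obtained when the frequency is measured by $\|\cA w_0\|^2/\|w_0\|^2$ instead of $\mu(w_0)$.

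\medskip

Next let $\Omega=(0,1)$, with $a=800$ on $(0,1/2)$ and $a=0$ elsewhere. Expanding in Fourier series gives
\[
\int_0^2\|\cC e^{s\cA}v\|_Y^2\,ds=400\,\|v\|^2 .
\]
So \eqref{wobs} holds with $\psi=400$ and $\T=2$, and then $\cG=10$. By finite speed of propagation, data supported in $(3/4,1)$ lose no energy up to time $1/4$. The bound in Theorem \ref{mainstab}(i) with $\cG_0=10$ would give $\|w(1/4)\|^2\le e^{-150/\kappa}\|w_0\|^2$, which is false for every $\kappa>0$. Thus the normalization $\psi\le1$ cannot be omitted.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{sharp}]
We keep the splitting \eqref{split} and use the two terms that were discarded in the proof of \eqref{alt2}, namely the last term of \eqref{polar} and the energy lost by $q$. Set
\[
\theta=\|L^{1/2}(p-q)\|,\qquad R^2=D_t(q)+\theta^2 .
\]
We have $\|w(t)\|^2\le2\|S(t)p\|^2+2\|q\|^2-2D_t(q)$. By \eqref{polar}, it is therefore enough to prove the two inequalities
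\begin{equation}\label{two}
\|S(t)p\|^2\le\lambda^{-2}\|\cA_dp\|^2+\tfrac14R^2,\qquad \lambda^{-2}\|\cA_dp\|^2\le\|q\|^2+\tfrac14R^2 .
\end{equation}
Below, $\lambda\ge\mu_1$ is large, and implied constants depend only on $b$, $\mu_1$ and $\T(0)$. Since $L\ge\mu_1/\lambda$, we have $\|p-q\|^2\le\lambda\theta^2/\mu_1$.

\medskip
\noindent{\it First inequality.} Let $u(s)=S(s)p$ and $f(s)=\|\cC u(s)\|_Y^2$, so that $2\int_0^tf=D_t(p)$. Then
\[
\|\cA u\|^2=\|u'+\cC^*\cC u\|^2\le\|\cA_dp\|^2+f'+bf .
\]
By \eqref{freq} and \eqref{step}, every $v\in D(\cA)$ satisfies $\|v\|^2\le\lambda^{-2}\|\cA v\|^2+\delta^{-1}D_T(v)$. Hence, for $0\le s\le\sigma:=t-T$,
\[
\|u(t)\|^2\le\|u(s)\|^2\le\frac{\|\cA_dp\|^2+f'(s)+bf(s)}{\lambda^2}+\frac2\delta\int_s^{s+T}f .
\]
Average over $[0,\sigma]$ with the weight $2(\sigma-s)/\sigma^2$. Since $\int_0^\sigma(\sigma-s)f'(s)\,ds\le\int_0^\sigma f$, we get
\[
\|u(t)\|^2\le\lambda^{-2}\|\cA_dp\|^2+\Big(\frac{1+b\sigma}{\lambda^2\sigma^2}+\frac{2T}{\delta\sigma}\Big)D_t(p).
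\]
As $\sigma\ge32\lambda T/(\mu_1\delta)\ge\T(0)$, the bracket is at most $O(\lambda^{-2})+\mu_1/(16\lambda)\le\mu_1/(8\lambda)$. By \eqref{energy}, $D_t^{1/2}$ is a seminorm bounded by $\|\cdot\|$, so
\[
D_t(p)\le2D_t(q)+2\|p-q\|^2\le2\lambda R^2/\mu_1 .
\]
This proves the first inequality in \eqref{two}.

\medskip
\noindent{\it Second inequality.} The operator $J=\cA|\cA|^{-1}$ is unitary, $J^2=-I$, and $\cA p=\lambda Jq$. Thus
\begin{equation}\label{expand}
\lambda^{-2}\|\cA_dp\|^2\le\|q\|^2+2\lambda^{-1}\|\cC Jq\|_Y\|\cC p\|_Y+b\lambda^{-2}\|\cC p\|_Y^2 .
\end{equation}
To bound the last two terms, we compare $e^{s\cA}q$ with the periodic motion
\[
e^{s\lambda J}q=\cos(\lambda s)\,q+\sin(\lambda s)\,Jq
\]
over $n=\lceil\lambda^{1/3}\rceil$ periods, that is, for $0\le s\le h:=2\pi n/\lambda$. For large $\lambda$ we have $h\le\T(0)\le t$. On an eigenvector of $\cA$ with eigenvalue $\pm i\lambda\xi$, $\xi>0$, the operator $(e^{s\cA}-e^{s\lambda J})L$ acts as a scalar of modulus at most
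\[
\xi\min\{2,\,2\pi n|\xi-1|\}\le4\pi n\sqrt\xi\,|\xi-1| ,
\]
as one sees by treating $\xi\le4$ and $\xi\ge4$ separately. Hence $\|e^{s\cA}q-e^{s\lambda J}q\|\le4\pi n\theta$, and Lemma \ref{compare} gives
\[
\frac h2\big(\|\cC q\|_Y^2+\|\cC Jq\|_Y^2\big)=\int_0^h\|\cC e^{s\lambda J}q\|_Y^2\,ds\le(1+bh)^2D_t(q)+2bh(4\pi n\theta)^2 .
\]
Both $1/h$ and $n^2$ are $O(\lambda^{2/3})$, so $\|\cC q\|_Y$ and $\|\cC Jq\|_Y$ are $O(\lambda^{1/3})R$. It follows that
\[
\|\cC p\|_Y\le\|\cC q\|_Y+\sqrt b\,\|p-q\|=O(\lambda^{1/2})R .
\]
The last two terms of \eqref{expand} are therefore $O(\lambda^{-1/6})R^2$, which is at most $R^2/4$ for large $\lambda$.
\end{proof}

The difference inequality of \cite[Theorem 2.1]{AT} has played no part above. For completeness we show that it too follows from \eqref{step}. The second example of Section \ref{app}, at $t=1/10$, shows that it also needs the normalization of $\psi$.

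\begin{proposition}
Assume \eqref{wobs} with $\psi\le1$. There is $c>0$ such that, for every $w_0\in D(\cA)\setminus\{0\}$, the function $\cH(t)=\|w(t)\|^2/(\|w_0\|^2+\|\cA_dw_0\|^2)$ satisfies
\[
\cH(t)\le\frac c{\cG^2(\cH(t))}\Big(\cH(t)-\cH\Big(t+\frac1{\cG(\cH(t))}\Big)\Big),\qquad\forall t>0 .
\]
\end{proposition}

\begin{proof}
We have $w(t)\ne0$ because $\cA_d$ generates a group. Put $\lambda=1/\cH(t)\ge1$ and $v=w(t)/\|w(t)\|$. Then $1+\|\cA_dv\|^2\le\lambda$, so $\|\cA_dv\|\le\lambda/2$. Since $T\le1/\cG(1/\lambda)$, it suffices to bound $D_T(v)$ from below by a constant times $\cG^2(1/\lambda)$.

If $\mu(v)\le\lambda$, this follows from \eqref{step}, because $\delta\ge2(b+1/\T(0))^{-2}\cG^2(1/\lambda)$. Otherwise $\|\cC^*\cC v\|\ge\|\cA v\|-\|\cA_dv\|\ge\lambda/2$. As $\|S(s)v-v\|\le s\lambda/2$, we get $\|\cC^*\cC S(s)v\|\ge1/4$ for $s\le1/(2b)$. Hence $D_T(v)\ge\min\{\T(0),1/(2b)\}/(8b)$, while $\cG(1/\lambda)\le\cG(1)$.
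\end{proof}

\end{document}
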